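# ONE CUBIC CONSTRAINT COMPLETES THE SECOND ORDER MAXIMUM ENTROPY PRINCIPLE IN ASYNCHRONOUS NETWORKS OF NOISY NEURONS WITH WEAK SYNAPSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what order of maximum entropy model is needed to describe the firing patterns of a large recurrent network. We consider stationary discrete-time networks of noisy neurons with finite memory, smooth input dependence and synaptic matrices of bounded norm. We assume that the state is asynchronous, in the sense that the fourth moments of population sums are at most a constant times the scale set by independent neurons. Let $\varepsilon^2$ be the largest sum of squared synaptic weights at one neuron and $\Lambda$ the total of these sums. We first derive from the dynamics a mean square form of the linearity condition postulated by Xu, Bi, Zhou and Cai. We then show that the second order maximum entropy model, with one explicit cubic constraint added, is within Kullback–Leibler divergence $C\varepsilon^2\Lambda$ of the true distribution. The constant does not depend on the network size, and the recurrent gain need not be small. If the summed squared correlations are at least of order $\Lambda$, the model misses a fraction $O(\varepsilon^2)$ of the multi-information. Finally, we show that order three is necessary: there are networks in this class for which the second order model captures an arbitrarily small fraction.

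**Keywords.** maximum entropy; asynchronous state; linearity condition; multi-information; Fisher information.

## 1. Introduction

A group of $n$ neurons has $2^n$ firing patterns in a time bin, far more than a recording can sample. The second order maximum entropy (MaxEnt) model keeps only the firing rates and pairwise correlations. For about ten retinal cells it accounts for most of the multi-information, that is, of the entropy lost to dependence among the cells [1, 2]. Such success need not extend to large groups [3], and recordings of about one hundred cells have required further constraints [4, 5]. One would like to know which constraints a large network requires, and to deduce the answer from its dynamics.

Xu, Bi, Zhou and Cai [6] proposed an explanation in two steps. First, in an asynchronous network the firing probability of a neuron, conditioned on the states of the others, should be affine in those states. They called this the *linearity condition* and supported it by simulations of Hodgkin–Huxley networks. Second, they showed by a perturbation expansion at fixed $n$ that linearity makes the second order model accurate. This leaves two questions. Does asynchrony imply linearity? And what does linearity imply when the network is so large that the weak influences on a neuron add up to order one?

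There is a known obstacle to the second question. Pairwise models fitted to large populations can develop a spurious phase of high activity [7]. For homogeneous populations, Di Carlo, Mignacco, Lynn and Bialek [8] found the variance at which this begins, and many recordings exceed it [8, 9]. The closest rigorous results concern other systems. Lacker, Yeung and Zhou [10] obtain sharp bounds on the relative entropy between heterogeneous interacting diffusions and a product measure. This corresponds to the size of the multi-information, whereas we need to know which correlations carry it. Bodineau and Dagallier [11] approximate the laws of exclusion processes by measures with two-body interactions.

In this work, we answer both questions for stochastic spiking networks with finite memory. The neurons may be different from one another, nonlinear and strongly dependent on their own histories. The synapses may be directed and of either sign. We assume that firing probabilities are smooth in the input and bounded away from $0$ and $1$, that the synaptic matrices have bounded norm, and that the stationary state is asynchronous in a fourth moment sense. With $\varepsilon$ and $\Lambda$ as in the abstract, the results are as follows.

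1. The linearity condition holds with total mean square error $O(\varepsilon^2\Lambda)$ (Theorem 5.1).
2. The pairwise constraints and one cubic constraint determine the distribution to within divergence $O(\varepsilon^2\Lambda)$. The same bound holds for a cubic Gibbs distribution given in closed form by the rates and pairwise correlations (Theorem 6.1). Unless the correlations are much weaker than the synapses, the relative error is $O(\varepsilon^2)$.
3. The second order model can miss almost all of the multi-information, even in an all-to-all network with linear dynamics and $\varepsilon\to0$ (Theorem 7.1).

All bounds are uniform in $n$. We assume neither reversibility, nor contraction of the dynamics, nor a high temperature condition on the fitted model.

Two classical ideas enter the proofs. The cubic constraint comes from the inequality that turns Bennett's bound into Bernstein's [12]. Linearity comes from the fact that score functions pass through a channel by conditional expectation, as in Stam's inequality [13] and the Fisher information approach to the central limit theorem [14]. We adapt the latter idea to spike trains, and show that the nonlinear part of the score contracts in time.

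Sections 2 and 3 describe the network and the MaxEnt models. Section 4 shows that linearity implies the accuracy of a cubic model, and Section 5 derives linearity from asynchrony. Section 6 combines the two. Section 7 verifies the hypotheses for a class of networks and shows that second order can fail. Sections 8 and 9 contain the discussion and conclusion.

## 2. The spiking neuron model

We use a discrete-time point process model in the spirit of [15, 16]. Let $x_i(t)\in\{0,1\}$ indicate a spike of neuron $i\in\{1,\dots,n\}$ at time $t\in\mathbb Z$. Fix a memory length $L\ge1$. The history and the synaptic input of neuron $i$ are

$$h_i(t)=(x_i(t-L),\dots,x_i(t-1)),\qquad u_i(t)=\sum_{j}w_{ij}(h_j(t))\in\mathbb R^q,$$

with $w_{ii}=0$. The $q$ components can represent receptor types or time lags. Given the past, the variables $x_i(t)$ are independent, and $x_i(t)=1$ with probability

$$\Phi_i(t)=\Phi_i(h_i(t),u_i(t)).$$

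Fix $0<\kappa\le1/2$ and $K\ge1$. We make two assumptions on the model.

**(H1)** On a convex set containing all possible inputs of neuron $i$, we have $\kappa\le\Phi_i(h,\cdot)\le1-\kappa$, and the derivatives of $\Phi_i(h,\cdot)$ up to order three are continuous and bounded by $1/\kappa$.

**(H2)** For every history $h$, each of the $q$ component matrices of $(w_{ij}(h))_{i,j}$ has operator norm at most $K$.

The strength of the synapses is measured by

$$W_{ij}=\max_h|w_{ij}(h)|,\qquad \varepsilon_i^2=\sum_j(W_{ij}^2+W_{ji}^2),\qquad \varepsilon=\max_i\varepsilon_i,\qquad \Lambda=\sum_i\varepsilon_i^2 .$$

For example, if each neuron has $d$ incoming and $d$ outgoing synapses of weight $1/d$, then $\varepsilon^2=2/d$ and $\Lambda=2n/d$. Thus $\varepsilon$ can be small while the recurrent gain is of order one.

By (H1), the histories form an irreducible aperiodic finite Markov chain. We always work in its stationary state. Put

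$$X_i=(x_i(1),\dots,x_i(L)),\qquad X_i'=(x_i(L+1),\dots,x_i(2L)),\qquad Y_i=(X_i,X_i').$$

The arrays $X$ and $X'$ have the same law, and $Y$ has full support. Each value of $X_i$, and each value of $X_i'$ given $X_i$, has probability at least $\kappa^L$.

A state is customarily called asynchronous if population activity fluctuates on the same scale as for independent neurons [17]. We use the following version, where $\|\cdot\|_r$ is the $L^r$ norm and $\|\cdot\|=\|\cdot\|_2$.

**(A)** For all functions $f_i$ with $\mathbb Ef_i(Y_i)=0$,
$$\Big\|\sum_i f_i(Y_i)\Big\|_4^2\le K\sum_i\|f_i(Y_i)\|^2 .$$

The fourth moment serves to exclude rare population bursts. Unless stated otherwise, $C$, $c>0$ and the constants in $O(\cdot)$ depend only on $L,q,\kappa,K$. Note that (H2) gives $\varepsilon\le C$.

## 3. The MaxEnt model

Suppose that neurons $1,\dots,m$ are recorded, where $m\le n$ and the labelling is arbitrary. The state $\sigma_i\in\{0,1\}$ may be any nonconstant function of $Y_i$. The usual choice is $\sigma_i=1$ if neuron $i$ fires at least once in a given bin. Since $L$ can be enlarged, every fixed bin size is allowed.

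Let $P$ be the law of $\sigma$, let $p_i=\mathbb E\sigma_i$ and $v_i=p_i(1-p_i)$, and let $R$ be the matrix of correlation coefficients. Let $P_k$ be the distribution of largest entropy $S$ that has the same moments as $P$ up to order $k$. Write $D$ for the Kullback–Leibler divergence and $D_k=D(P\|P_k)$. Then $D_1$ is the multi-information. When $D_1>0$, the multi-information fraction of the second order model is $f_I=1-D_2/D_1$.

We use a standard fact [18]. If $P$ has full support, the MaxEnt distribution $\hat P$ for finitely many statistics lies in the exponential family they generate. It minimizes $D(P\|\cdot)$ over that family, and $D(P\|\hat P)=S(\hat P)-S(P)$.

To define the extra constraint, let

$$b_i(\sigma)=\sum_{k<i}\delta_{ik}(\sigma_k-p_k)$$

be the least squares linear predictor of $\sigma_i-p_i$ from the preceding neurons under $P$. Its coefficients depend only on the covariance matrix. Set

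$$T(\sigma)=\sum_i\frac{1-2p_i}{v_i^2}\,(\sigma_i-p_i)\,b_i^2 .\tag{3.1}$$

Let $P_*$ be the MaxEnt distribution constrained by the rates, the pairwise correlations and the single number $\mathbb E_PT$. Put $D_*=D(P\|P_*)$ and $f_I^*=1-D_*/D_1$.

We also consider a model that needs no fitting:

$$Q(\sigma)=\frac{P_1(\sigma)e^{\Theta(\sigma)}}{\mathbb E_{P_1}e^{\Theta}},\qquad 
\Theta=\sum_i\Big(\frac{(\sigma_i-p_i)b_i}{v_i}-\frac{b_i^2}{2v_i}\Big)-\frac T6 .\tag{3.2}$$

It is determined by the first two moments of $P$. It belongs to the exponential family of $P_*$, which is contained in that of $P_3$. Hence

$$D_3\le D_*\le D(P\|Q).\tag{3.3}$$

## 4. An explicit third order model

This section does not use the dynamics. Let

$$a_i=P(\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1})-p_i .$$

The difference $a_i-b_i$ is the nonlinear part of this conditional probability.

**Theorem 4.1.** *Let $P$ be any distribution of full support on $\{0,1\}^m$ with all $p_i\in[p_0,1-p_0]$, where $p_0>0$. There is a constant $C_0$, depending only on $p_0$, such that*

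$$D(P\|Q)\le D_1-\mathbb E_P\Theta\le C_0\sum_i\mathbb E_P\big[(a_i-b_i)^2+a_i^4\big].$$

*Proof.* Let $p\in[p_0,1-p_0]$, $v=p(1-p)$ and $p+a\in[0,1]$. The divergence between the Bernoulli laws with parameters $p+a$ and $p$ is

$$d_p(a)=\frac{a^2}2\int_0^1\frac{2(1-s)\,ds}{(p+sa)(1-p-sa)} .$$

The denominator is at most $v+(1-2p)sa$, and $s$ has mean $1/3$ under the density $2(1-s)$. Jensen's inequality gives

$$d_p(a)\ge\frac{a^2}{2w},\qquad w=v+\frac{(1-2p)a}3 .$$

Here $w\ge2v/3$, because $v+(1-2p)a\ge0$. Both $d_p(a)$ and $a^2/(2w)$ are bounded, and both equal $a^2/(2v)-(1-2p)a^3/(6v^2)+O(a^4)$ near $a=0$. Their difference is therefore at most $C_0a^4$.

For real $b$, define

$$\theta_p(a,b)=\frac{ab}v-\frac{b^2}{2v}-\frac{(1-2p)ab^2}{6v^2}=\frac{a^2}{2w}-\frac{(a-wb/v)^2}{2w}.$$

We have $a-wb/v=a-b-(1-2p)ab/(3v)$, and $a^2b^2\le2a^4+2(a-b)^2$ since $|a|\le1$. After enlarging $C_0$, we obtain

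$$0\le d_p(a)-\theta_p(a,b)\le C_0\big[(a-b)^2+a^4\big].\tag{4.1}$$

Let $P'$ be any distribution of full support, and put $a_i'=P'(\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1})-p_i$. We have $\Theta=\sum_i\theta_{p_i}(\sigma_i-p_i,b_i)$, and $\theta_p$ is affine in its first argument. The chain rule for divergence therefore gives

$$D(P'\|P_1)-\mathbb E_{P'}\Theta=\sum_i\mathbb E_{P'}\big[d_{p_i}(a_i')-\theta_{p_i}(a_i',b_i)\big].$$

For $P'=P$, (4.1) yields the second inequality of the theorem. For $P'=Q$, the left side is $-\log\mathbb E_{P_1}e^\Theta$, and (4.1) shows that it is nonnegative. Thus

$$D(P\|Q)=D_1-\mathbb E_P\Theta+\log\mathbb E_{P_1}e^\Theta\le D_1-\mathbb E_P\Theta .\qquad\square$$

**Remark 4.1.** For $k<l<i$, the coefficient of $\sigma_k\sigma_l\sigma_i$ in $\Theta$ is $(2p_i-1)\delta_{ik}\delta_{il}/(3v_i^2)$. Apart from the factor $1/3$, it has the form of the third order interaction in [6, Equation (6.8)]. Its role here is to make the lower bound in (4.1) valid for all $a$ and $b$, so that patterns far from the typical ones cannot dominate the partition function.

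## 5. The linearity condition in the asynchronous state

An *observable* is an array $Z=(Z_1,\dots,Z_n)$ in which $Z_j$ is a function of $Y_j$. Constant coordinates are allowed, so a subarray $Z_I$ is again an observable. We write $Z_{-j}$ for $Z$ without coordinate $j$.

Let $\mathcal A(Z)$ be the space of *additive* functions $\sum_jf_j(Z_j)$ with all $\mathbb Ef_j=0$, and let $\Pi_Z$ be the orthogonal projection onto it. For a random variable $e$, put

$$\Delta(e\mid Z)=\mathbb E[e\mid Z]-\mathbb Ee-\Pi_Ze .$$

Then $\|\Delta(e\mid Z)\|$ is the distance from $\mathbb E[e\mid Z]-\mathbb Ee$ to $\mathcal A(Z)$. The linearity condition of [6] for neuron $j$ reads $\Delta(\sigma_j\mid\sigma_{-j})=0$.

**Theorem 5.1.** *Assume (H1), (H2) and (A). Let $Z$ be an observable, and let $e_j$ be a function of $Z_j$ with $|e_j|\le1$. Take either $I_j=\{k:k\ne j\}$ for all $j$, or $I_j=\{k:k<j\}$ for all $j$. Then*

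$$\big\|\mathbb E[e_j\mid Z_{I_j}]-\mathbb Ee_j\big\|_4\le C\varepsilon_j,\qquad \sum_j\|\Delta(e_j\mid Z_{I_j})\|^2\le C\varepsilon^2\Lambda .$$

The stationary law is not explicit. We will repeatedly bound a quantity for $X'$ by a fraction of the same quantity for $X$ plus an error, and then use the equality of their laws.

Call a family $(\xi_j)_{j\le n}$ of random variables *small* if $\|\xi_j\|_4\le C\varepsilon_j$ for all $j$. Call it *negligible* if $\sum_j\|\xi_j\|^2\le C\varepsilon^2\Lambda$. A product of two small families is negligible, since $\sum_j\varepsilon_j^4\le\varepsilon^2\Lambda$.

### 5.1. Additive functions

For a function $f$ of $Y_j$, let $f^t=\mathbb E[f\mid x_j(1),\dots,x_j(t)]$. Then

$$f^t-f^{t-1}=\gamma^t\,\big(x_j(t)-\bar\Phi_j(t)\big),\qquad \bar\Phi_j(t)=\mathbb E[\Phi_j(t)\mid x_j(1),\dots,x_j(t-1)],\tag{5.1}$$

where $\gamma^t$ is a function of $x_j(1),\dots,x_j(t-1)$, bounded by the oscillation of $f$.

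**Lemma 5.1.**

*(i) If $F=\sum_jf_j\in\mathcal A(Y)$, then $c\sum_j\|f_j\|^2\le\|F\|^2$. Consequently $\|F\|_4\le C\|F\|$.*

*(ii) If $\mathbb EG=0$, then $\sum_j\|\mathbb E[G\mid Y_j]\|^2\le K\|G\|^2$.*

*(iii) There is a constant $\vartheta\in(0,1)$ such that $\|\Pi_XF\|\le\vartheta\|F\|$ for all $F\in\mathcal A(X')$.*

*Proof.* (i) Put $F^t=\sum_jf_j^t$ and $s_t^2=\sum_j\|f_j^t-f_j^{t-1}\|^2$. Given the past of the whole network before time $t$, the variance of $F^t$ is $\sum_j(\gamma_j^t)^2\Phi_j(t)(1-\Phi_j(t))$. Hence $s_t\le C\|F^t\|$. By (A),

$$\|F^{t-1}\|\le\|F^t\|+\sqrt K s_t\le C\|F^t\|.$$

Descending from $t=2L$ gives $s_t\le C\|F\|$ for every $t$. Since $\sum_ts_t^2=\sum_j\|f_j\|^2$, the first claim follows. The second then follows from (A).

(ii) With $g_j=\mathbb E[G\mid Y_j]$, we have $\sum_j\|g_j\|^2=\mathbb E[G\sum_jg_j]\le\|G\|(K\sum_j\|g_j\|^2)^{1/2}$.

(iii) Write $F=\sum_jf_j(X_j')$ and $\Pi_XF=\sum_jg_j(X_j)$. The conditional law of $X_j'$ given $X_j$ is at least $\kappa^L$ times its marginal law. Therefore

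$$\|f_j-g_j\|^2\ge\mathbb E\operatorname{Var}(f_j\mid X_j)\ge\kappa^L\|f_j\|^2.$$

By (i) and (A), $\|F-\Pi_XF\|^2\ge c\|F\|^2$. $\square$

We need a norm between the operator and Hilbert–Schmidt norms. A finite family $(F_l)$ in a Hilbert space is *admissible* if

$$\Big\|\sum_lt_lF_l\Big\|\le|t|\ \text{ for all real vectors }t,\qquad \sum_l\|F_l\|^2\le\Lambda .$$

For a linear map $\mathcal T$ from a finite dimensional Hilbert space to $L^2$, let $\|\mathcal T\|_\Lambda$ be the supremum of $(\sum_l\|\mathcal TF_l\|^2)^{1/2}$ over admissible families. This quantity is finite, satisfies the triangle inequality, and obeys

$$\|\mathcal T\|_\Lambda\le\sqrt\Lambda\,\|\mathcal T\|_{\rm op},\qquad \|\mathcal T\|_\Lambda\le\|\mathcal T\|_{\rm HS},\qquad \|\mathcal TM\|_\Lambda\le\|M\|_{\rm op}\|\mathcal T\|_\Lambda .\tag{5.2}$$

Call $\mathcal T$ *negligible* if $\|\mathcal T\|_\Lambda\le C\varepsilon\sqrt\Lambda$. By (5.2), a map of operator norm $O(\varepsilon)$ is negligible. So is the map $t\mapsto\sum_jt_j\xi_j$ on $\mathbb R^n$, whenever $(\xi_j)$ is a negligible family.

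### 5.2. Perturbative analysis of conditional probabilities

Write a value of $Y_j$ as $y=(x,x')$, and put

$$\pi_j(y)=\mathbb P(Y_j=y\mid Y_{-j}),\qquad \mu_j(x)=\mathbb P(X_j=x\mid X_{-j}).$$

Their expectations are the marginals $\bar\pi_j(y)$ and $\bar\mu_j(x)$. For an observable $Z$, define $\alpha_j^Z$ as the value at $z=Z$ of

$$\frac{\mathbb P(Z_j=z_j)}{\mathbb P(Z_j=z_j\mid Z_{-j}=z_{-j})}-1 .$$

Let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by an independent copy $Z_j^*$. Since the law of $Z$ has full support on a product set,

$$\mathbb E\big[(1+\alpha_j^Z)G(Z)\big]=\mathbb E\,G(Z^{(j)})\quad\text{for every function }G.\tag{5.3}$$

Collect the inputs in $U_i=(u_i(t))_{L<t\le2L}=\sum_j\omega_{ij}(Y_j)$, where $\omega_{ij}(y)$ lists the $L$ corresponding values of $w_{ij}$. Put $V_i=U_i-\mathbb EU_i$. Each component of $V_i$ lies in $\mathcal A(Y_{-i})$, and $(|V_i|)$ is small by (A).

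The law of $Y$ factors as

$$\mathbb P(Y)=\mathbb P(X)\prod_ik_i(Y_i;U_i),\tag{5.4}$$

where $k_i((x,x');U)$ is the probability that neuron $i$, started from history $x$ and given the fixed input sequence $U$, emits $x'$. By (H1), $\ell_i=\log k_i$ is bounded, together with its first three derivatives in $U$.

The Markov kernel $\bar k_j(x,x')=k_j((x,x');\mathbb EU_j)$ has entries at least $\kappa^L$. Subtracting $\kappa^L$ from each entry gives Doeblin's inequality: for vectors $z(x)$ in any normed space with $\sum_xz(x)=0$,

$$\sum_{x'}\Big\|\sum_xz(x)\bar k_j(x,x')\Big\|\le(1-\kappa^L)\sum_x\|z(x)\| .\tag{5.5}$$

Replacing $Y_j$ by $y$ changes $U_i$ by $\omega_{ij}(y)-\omega_{ij}(Y_j)$. Expand the logarithms of the factors $i\ne j$ in (5.4) to first order, and absorb terms independent of $y$ into the normalization. This gives

$$\pi_j(y)=\frac{\nu_j(y)e^{g_j(y)}}{\sum_{\tilde y}\nu_j(\tilde y)e^{g_j(\tilde y)}},\qquad \nu_j(y)=\mu_j(x)\bar k_j(y),\tag{5.6}$$

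where

$$g_j(y)=\ell_j(y;U_j)-\ell_j(y;\mathbb EU_j)+\lambda_j(y)+O(\varepsilon_j^2),\qquad \lambda_j(y)=\sum_i\omega_{ij}(y)\cdot\nabla\ell_i(Y_i;U_i).\tag{5.7}$$

Let $\Gamma_j=\max_y|g_j(y)|$. If $g_j$ is replaced by $sg_j$ in (5.6), the first two derivatives in $s$ are bounded by $2\Gamma_j$ and $4\Gamma_j^2$. Consequently

$$\pi_j(y)\ge e^{-2\Gamma_j}\nu_j(y),\qquad |\pi_j(y)-\nu_j(y)|\le2\Gamma_j,\tag{5.8}$$

$$\pi_j(y)=\nu_j(y)\Big(1+g_j(y)-\sum_{\tilde y}\nu_j(\tilde y)g_j(\tilde y)\Big)+O(\Gamma_j^2).\tag{5.9}$$

**Lemma 5.2.** *For each $x$ and $y$, the families $\lambda_j(y)$, $\Gamma_j$, $\mu_j(x)-\bar\mu_j(x)$, $\pi_j(y)-\bar\pi_j(y)$, $\alpha_j^X$ and $\alpha_j^Y$ are small. Moreover $\mathbb E\lambda_j(y)=0$.*

*Proof.* The block of $\nabla\ell_i(Y_i;U_i)$ belonging to time $t$ is

$$\frac{x_i(t)-\Phi_i(t)}{\Phi_i(t)(1-\Phi_i(t))}\,\nabla_u\Phi_i(h_i(t),u_i(t)).$$

Order the pairs $(t,i)$ lexicographically. For fixed $y$, the variable $\lambda_j(y)$ is then a sum of martingale differences bounded by $CW_{ij}$. It has mean zero, and by the Azuma–Hoeffding inequality it is subgaussian with variance parameter $C\varepsilon_j^2$. By (5.7), $\Gamma_j$ is small.

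Let $\mu_j'(x')=\mathbb P(X_j'=x'\mid X'_{-j})=\mathbb E[\sum_x\pi_j(x,x')\mid X'_{-j}]$. By (5.8) and Jensen's inequality,

$$\|\mu_j'(x')-\bar\mu_j(x')\|_4\le\Big\|\sum_x(\mu_j(x)-\bar\mu_j(x))\bar k_j(x,x')\Big\|_4+C\varepsilon_j .$$

Sum over $x'$ and apply (5.5) in $L^4$. Since $\mu_j'$ and $\mu_j$ have the same law, $\sum_x\|\mu_j(x)-\bar\mu_j(x)\|_4\le C\varepsilon_j$. By (5.8), $\pi_j(y)-\bar\pi_j(y)$ is also small.

It remains to control reciprocals. Let $\zeta_j$ denote any nonnegative variable with $\|\zeta_j\|_r\le C_r\varepsilon_j$ for every $r<\infty$. Sums, products and conditional expectations of such variables are of the same kind. Since $\Gamma_j\le C+\max_y|\lambda_j(y)|$, the subgaussian bound gives $e^{2\Gamma_j}\le C+\zeta_j$.

By (5.8), $\sum_x\pi_j(x,x')\ge\kappa^Le^{-2\Gamma_j}$, so Jensen's inequality gives $1/\mu_j'(x')\le C+\zeta_j$. By stationarity the same bound holds for $1/\mu_j(x)$, and by (5.8) it holds for $1/\pi_j(y)$. Hence

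$$|\alpha_j^Y|\le C\max_y|\pi_j(y)-\bar\pi_j(y)|+\zeta_j ,$$

and likewise for $\alpha_j^X$. $\square$

The next lemma bounds certain quadratic expressions in the spikes, although (A) concerns only additive ones.

**Lemma 5.3.** *Let $\psi_j$ be a function of $Y_j$ with $\mathbb E\psi_j=0$ and $|\psi_j|\le C$. Let $A_j\in\mathcal A(Y_{-j})$ with $\|A_j\|\le C\varepsilon_j$. Then the map $t\mapsto\sum_jt_j\psi_jA_j$ on $\mathbb R^n$ is negligible.*

*Proof.* Put $G_t=\sum_jt_j\psi_jA_j$ and $H_t=\sum_jt_j\alpha_j^Y\psi_jA_j$. By Lemmas 5.1(i) and 5.2, the family $(\alpha_j^Y\psi_jA_j)$ is negligible, and so is the map $t\mapsto H_t$.

Write $A_k=\sum_{j\ne k}A_{kj}(Y_j)$ with centered terms. By (5.3),

$$\mathbb E[(G_t+H_t)G_t]=\sum_jt_j\,\mathbb E\big[\psi_j(Y_j^*)A_j\,G_t(Y^{(j)})\big].$$

The terms of $G_t(Y^{(j)})$ that do not involve $Y_j^*$ contribute zero. The right side therefore equals

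$$\sum_jt_j^2\|\psi_j\|^2\|A_j\|^2+\sum_{j\ne k}t_jt_k\,\mathbb E[\psi_jA_{kj}]\;\mathbb E[A_j\psi_k].$$

Lemma 5.1(i) gives $\sum_j(\mathbb E\psi_jA_{kj})^2\le C\varepsilon^2$ for each $k$. Lemma 5.1(ii) gives $\sum_k(\mathbb EA_j\psi_k)^2\le C\varepsilon^2$ for each $j$. Apply the Cauchy–Schwarz inequality to the arrays $t_k\mathbb E[\psi_jA_{kj}]$ and $t_j\mathbb E[A_j\psi_k]$. The displayed expression is then at most $C\varepsilon^2|t|^2$.

It follows that $\|G_t\|^2\le C\varepsilon^2|t|^2+\|H_t\|^2$. Summing over an admissible family of vectors $t$ proves the lemma. $\square$

**Lemma 5.4.** *There are $B_j(y)\in\mathcal A(Y_{-j})$ with $\|B_j(y)\|\le C\varepsilon_j$ such that, up to negligible families,*

$$\pi_j(y)=\mu_j(x)\bar k_j(y)+B_j(y),\tag{5.10}$$

$$\alpha_j^Y=\alpha_j^X-B_j(Y_j)/\bar\pi_j(Y_j).\tag{5.11}$$

*Proof.* Let $H_i=\nabla^2\ell_i(Y_i;\mathbb EU_i)$, a bounded function of $Y_i$. Taylor's formula gives

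$$\nabla\ell_i(Y_i;U_i)=\big[\nabla\ell_i(Y_i;\mathbb EU_i)+(\mathbb EH_i)V_i\big]+(H_i-\mathbb EH_i)V_i+r_i,\qquad |r_i|\le C|V_i|^2 .$$

Insert this in $\lambda_j(y)$. For fixed $y$ and a fixed component, (H2) shows that the $n$ columns $(\omega_{ij}(y))_i$, divided by $K$, form an admissible family in $\mathbb R^n$. Hence the terms $(H_i-\mathbb EH_i)V_i$ contribute a negligible family to $\lambda_j(y)$, by Lemma 5.3 applied to each entry. So do the terms $r_i$, by (5.2).

The bracket contributes a constant plus an element of $\mathcal A(Y)$. The constant is negligible because $\mathbb E\lambda_j(y)=0$. The component depending on $Y_j$ is

$$\sum_i\omega_{ij}(y)\cdot(\mathbb EH_i)\big(\omega_{ij}(Y_j)-\mathbb E\omega_{ij}(Y_j)\big)=O(\varepsilon_j^2).$$

Thus $\lambda_j(y)$ lies in $\mathcal A(Y_{-j})$ up to a negligible family. The same is true of $\ell_j(y;U_j)-\ell_j(y;\mathbb EU_j)$, by expansion to first order in $V_j$. By (5.7), $g_j(y)-\Pi_{Y_{-j}}g_j(y)$ is negligible.

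In the terms of (5.9) that are linear in $g_j$, replace $\nu_j(y)$ by the constant $\bar\mu_j(x)\bar k_j(y)$. The error is bounded by a product of small families. Then replace $g_j$ by its projection, which has norm $O(\varepsilon_j)$. This proves (5.10).

Taking expectations in (5.10) shows that $\bar\pi_j(y)-\bar\mu_j(x)\bar k_j(y)$ is negligible. Hence, up to a negligible family,

$$\frac{\pi_j(y)}{\bar\pi_j(y)}=\frac{\mu_j(x)}{\bar\mu_j(x)}+\frac{B_j(y)}{\bar\pi_j(y)} .$$

Evaluate this at $y=Y_j$. For $\alpha=1/\rho-1$ we have $\alpha=1-\rho+\alpha(1-\rho)$. For both $\rho=\pi_j(Y_j)/\bar\pi_j(Y_j)$ and $\rho=\mu_j(X_j)/\bar\mu_j(X_j)$, the last product is negligible by Lemma 5.2. This proves (5.11). $\square$

### 5.3. Contraction of the nonlinear part of the score

To pass from spike trains to binned patterns, we must show that conditional expectations of additive functions are nearly additive. For an observable $Z$ and $F\in\mathcal A(Z)$, define

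$$\mathcal S_ZF=\sum_j(1+\alpha_j^Z)\,\mathbb E[F\mid Z_j],\qquad \mathcal N_ZF=\mathcal S_ZF-F .$$

With $f_j=\mathbb E[F\mid Z_j]$, Equation (5.3) gives

$$\mathbb E[G(Z)\,\mathcal S_ZF]=\sum_j\mathbb E\big[f_j(Z_j^*)G(Z^{(j)})\big].\tag{5.12}$$

This is a discrete integration by parts, in which $\mathcal S_ZF$ plays the role of the score. It has two consequences.

First, if $G$ depends only on $Z_k$, only the term $j=k$ survives, and it equals $\mathbb E[GF]$. Thus $\Pi_Z\mathcal S_ZF=F$, that is,

$$\mathcal N_Z=(1-\Pi_Z)\mathcal S_Z .\tag{5.13}$$

Second, let $F\in\mathcal A(Y)$, and apply (5.12) for $Y$ to a function $G(Z)$. Averaging over $Y_j^*$ given $Z_j^*$ replaces $\mathbb E[F\mid Y_j]$ by $\mathbb E[F\mid Z_j]=\mathbb E[\Pi_ZF\mid Z_j]$. Therefore

$$\mathbb E[\mathcal S_YF\mid Z]=\mathcal S_Z\Pi_ZF .\tag{5.14}$$

**Lemma 5.5.** *The map $\mathcal N_Y$ on $\mathcal A(Y)$ is negligible.*

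*Proof.* For $F\in\mathcal A(Y)$, put $\varphi_j(Y_j)=\mathbb E[F\mid Y_j]$ and $f_j=\mathbb E[F\mid X_j]$. By Lemma 5.1(ii) and $\bar\pi_j\ge\kappa^{2L}$, the map $F\mapsto(\varphi_j(y))_j\in\mathbb R^n$ has norm at most $C$ for each $y$.

Let $\chi_{j,y}=\mathbf 1\{Y_j=y\}-\mathbb P(Y_j=y\mid X_j)$, so that $\varphi_j-f_j=\sum_y\varphi_j(y)\chi_{j,y}$. Let $\xi_j$ be the negligible error in (5.11). Substituting (5.11) into the definition of $\mathcal S_Y$ gives

$$\mathcal S_YF=\sum_j\varphi_j-\sum_{j,y}\varphi_j(y)B_j(y)+\sum_jf_j\alpha_j^X+\mathcal RF,\tag{5.15}$$

where

$$\mathcal RF=\sum_y\sum_j\varphi_j(y)\Big[\chi_{j,y}\alpha_j^X-\Big(\frac{\mathbf 1\{Y_j=y\}}{\bar\pi_j(y)}-1\Big)B_j(y)+\mathbf 1\{Y_j=y\}\xi_j\Big].$$

We claim that $\mathcal R$ is negligible. The second term in the bracket is covered by Lemma 5.3, and the third by (5.2). For the first, (5.1) gives

$$\chi_{j,y}=\sum_{t=L+1}^{2L}\gamma_j^t\big(x_j(t)-\Phi_j(t)\big)+\sum_{t=L+1}^{2L}\gamma_j^t\big(\Phi_j(t)-\bar\Phi_j(t)\big),\qquad|\gamma_j^t|\le1 .$$

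The variables $\alpha_j^X\gamma_j^t(x_j(t)-\Phi_j(t))$, for $t>L$, are martingale differences in lexicographic order. They are orthogonal and have norms $O(\varepsilon)$, so the first sum contributes a map of operator norm $O(\varepsilon)$.

For $t>L$, the history $h_j(t)$ is determined by $x_j(1),\dots,x_j(t-1)$. Also $\Phi_j(t)$ differs from $\Phi_j(h_j(t),\mathbb Eu_j(t))$ by at most $C|V_j|$. Hence $\Phi_j(t)-\bar\Phi_j(t)$ is small, and its product with $\alpha_j^X$ is negligible. This proves the claim.

The first two sums in (5.15) lie in $\mathcal A(Y)$. The third equals $\mathcal S_X\Pi_XF-\sum_jf_j$, which is $\mathcal N_X\Pi_XF$ plus an element of $\mathcal A(Y)$. By (5.13),

$$\|\mathcal N_YF\|\le\|\mathcal N_X\Pi_XF\|+\|\mathcal RF\| .\tag{5.16}$$

For $F\in\mathcal A(X')$, Equation (5.14) gives $\mathcal N_{X'}F=\mathbb E[\mathcal N_YF\mid X']$. Combining stationarity, (5.16), (5.2) and Lemma 5.1(iii), we obtain

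$$\|\mathcal N_X\|_\Lambda=\|\mathcal N_{X'}\|_\Lambda\le\vartheta\|\mathcal N_X\|_\Lambda+C\varepsilon\sqrt\Lambda .$$

These norms are finite and $\vartheta<1$, so $\mathcal N_X$ is negligible. By (5.16), so is $\mathcal N_Y$. $\square$

### 5.4. Proof of Theorem 5.1

The $L^4$ bound follows from the smallness of $\pi_j-\bar\pi_j$ and Jensen's inequality.

For the second bound, subtract the mean of $e_j$, which does not change $\Delta$. We first show that, for some negligible family $(\xi_j)$,

$$\|\Delta(e_j\mid Z_{I_j})\|\le\|\Delta(e_j\mid Y_{-j})\|+\|\xi_j\| .\tag{5.17}$$

Put $F_j=\Pi_{Y_{-j}}e_j-\Pi_{Z_{I_j}}e_j$. Since $\mathcal A(Z_{I_j})\subset\mathcal A(Y_{-j})$, we have $\Pi_{Z_{I_j}}F_j=0$. By (5.14), $\mathbb E[\mathcal S_YF_j\mid Z_{I_j}]=0$. Thus

$$\Delta(e_j\mid Z_{I_j})=\mathbb E\big[\Delta(e_j\mid Y_{-j})+F_j\mid Z_{I_j}\big]=\mathbb E\big[\Delta(e_j\mid Y_{-j})-\mathcal N_YF_j\mid Z_{I_j}\big].$$

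By Lemma 5.5, (5.17) follows once we know that $(F_j/C)$ is admissible.

We have $\|F_j\|\le\|\mathbb E[e_j\mid Y_{-j}]\|\le C\varepsilon_j$, so $\sum_j\|F_j\|^2\le C\Lambda$. Next, $F_j$ is the difference of the residuals $G_j=e_j-\Pi_{Z_{I_j}}e_j$ and $e_j-\Pi_{Y_{-j}}e_j$, each of norm at most $1$. We check that each family of residuals satisfies the first admissibility bound up to a constant.

- If $I_j=\{k<j\}$, the $G_j$ are mutually orthogonal, so $\|\sum_jt_jG_j\|\le|t|$.
- If $I_j=\{k\ne j\}$, write $H=\sum_jt_jG_j=\sum_kH_k(Z_k)$ with centered terms. Since $G_j$ is orthogonal to $H_k$ for $k\ne j$, Lemma 5.1(i) gives $\|H\|^2=\sum_jt_j\mathbb E[G_jH_j]\le C|t|\,\|H\|$.

The second case with $Z=Y$ covers the residuals $e_j-\Pi_{Y_{-j}}e_j$. This proves (5.17).

Now let $\Delta_j(x)=\Delta(\mathbf 1\{X_j=x\}\mid X_{-j})$ and $N_j=\sum_x\|\Delta_j(x)\|$. Note that $\sum_x\Delta_j(x)=0$. Subtracting expectations in (5.10), we find that

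$$\pi_j(x,x')-\bar\pi_j(x,x')=\Delta_j(x)\bar k_j(x,x')\tag{5.18}$$

up to an element of $\mathcal A(Y_{-j})$ and a negligible family. Summing over $x$ gives

$$\big\|\Delta(\mathbf 1\{X_j'=x'\}\mid Y_{-j})\big\|\le\Big\|\sum_x\Delta_j(x)\bar k_j(x,x')\Big\|+\eta_j ,$$

where $\eta_j$ denotes numbers with $\sum_j\eta_j^2\le C\varepsilon^2\Lambda$. Apply (5.17) with $Z=X'$ and $I_j=\{k\ne j\}$, and sum over $x'$. Stationarity and (5.5) yield

$$N_j\le(1-\kappa^L)N_j+\eta_j .$$

Hence $\sum_jN_j^2\le C\varepsilon^2\Lambda$. By (5.18), the family $\Delta(e_j\mid Y_{-j})$ is negligible for all uniformly bounded functions $e_j$ of $Y_j$. A final application of (5.17) proves the theorem. $\square$

## 6. A dynamical network state underlying the third order MaxEnt model

We can now state the main result.

**Theorem 6.1.** *Consider a stationary network of any size that satisfies (H1), (H2) and (A), and any recorded pattern $\sigma$ as in Section 3. With constants depending only on $L,q,\kappa,K$,*

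$$D_3\le D_*\le D(P\|Q)\le C\varepsilon^2\Lambda ,\tag{6.1}$$

$$D_1\ge c\sum_{i\ne k}R_{ik}^2,\qquad \Big|D_1+\frac12\log\det R\Big|\le C\varepsilon\Lambda .\tag{6.2}$$

*In particular, if $\sum_{i\ne k}R_{ik}^2\ge\eta\Lambda>0$, then*

$$1-f_I^*\le C\varepsilon^2/\eta .\tag{6.3}$$

*Proof.* We have $p_i\in[\kappa^{2L},1-\kappa^{2L}]$. Apply Theorem 5.1 to $Z=\sigma$, extended by zeros at the unrecorded neurons, with $e_i=\sigma_i$ and $I_i=\{k<i\}$. This gives

$$\|a_i\|_4\le C\varepsilon_i,\qquad\sum_i\|a_i-b_i\|^2\le C\varepsilon^2\Lambda .$$

Theorem 4.1 and (3.3) yield (6.1), and also $0\le D_1-\mathbb E_P\Theta\le C\varepsilon^2\Lambda$.

By the chain rule and Pinsker's inequality, $D_1\ge2\sum_i\|a_i\|^2\ge2\sum_i\|b_i\|^2$. For $k<i$ we have $\mathbb E[b_i(\sigma_k-p_k)]=\sqrt{v_iv_k}\,R_{ik}$. Lemma 5.1(ii) therefore gives $v_i\sum_{k<i}R_{ik}^2\le K\|b_i\|^2$. This proves the first bound in (6.2), and (6.3) follows.

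Since $b_i$ is a least squares predictor,

$$\mathbb E_P\Theta=\sum_i\frac{\|b_i\|^2}{2v_i}-\frac{\mathbb E_PT}6,\qquad \det R=\prod_i\Big(1-\frac{\|b_i\|^2}{v_i}\Big).$$

Each factor in the product equals $\|\sigma_i-p_i-b_i\|^2/v_i$, which is at least $c$ by Lemma 5.1(i). Also $\|b_i\|_4\le C\|b_i\|\le C\|a_i\|\le C\varepsilon_i$. Hence

$$|\mathbb E_PT|\le C\sum_i\mathbb E\big[|a_i|b_i^2\big]\le C\varepsilon\Lambda,\qquad -\log\det R=\sum_i\frac{\|b_i\|^2}{v_i}+O(\varepsilon^2\Lambda).$$

Since $\varepsilon\le C$, this proves the second bound in (6.2). $\square$

**Remark 6.1.** The expression $-\frac12\log\det R$ is the multi-information of a Gaussian vector. It also arises in formal small-correlation expansions of the pairwise model [19]. Here it approximates the multi-information of the network itself. Theorem 7.1 shows that the fitted pairwise model can have a very different value.

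## 7. Verification of asynchrony and failure of the second order model

We first give a sufficient condition for (A) in terms of the model parameters. For $1\le l\le L$, let $M_l(i,j)$ be the largest change in $\Phi_i(t)$ caused by flipping $x_j(t-l)$, including the case $j=i$. Define matrices by $G_r=0$ for $r<0$, $G_0=I$, and $G_r=\sum_lM_lG_{r-l}$ for $r>0$. The following is a standard Dobrushin-type argument.

**Lemma 7.1.** *Assume (H1) and $\sum_r\|G_r\|_{\rm op}\le M$. Then (A) holds with a constant depending only on $L,\kappa,M$. If $\sum_l\|M_l\|_{\rm op}<1$, one may take $M=(1-\sum_l\|M_l\|_{\rm op})^{-1}$.*

*Proof.* Let $F=\sum_if_i(Y_i)$ with centered terms, and let $o_i$ be the oscillation of $f_i$. Then $o_i\le2\kappa^{-L}\|f_i\|$. Reveal the variables $x_j(s)$, $s\le2L$, in lexicographic order. By ergodicity, $F$ is the sum of the resulting martingale differences.

Take two copies of the network that agree through time $s$ except at $x_j(s)$, and continue them with common uniform random numbers. By induction, they disagree at $x_i(t)$ with probability at most $G_{t-s}(i,j)$. The martingale difference at $(s,j)$ is thus bounded by $\sum_{t=1}^{2L}(G_{t-s}^{\mathsf T}o)_j$.

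The Euclidean norm of these bounds, over all $(s,j)$, is at most $2LM|o|$. The Azuma–Hoeffding inequality gives (A). The last assertion follows by summing the recursion for $G_r$. $\square$

**Remark 7.1.** The condition for (6.3) holds in fully recorded excitatory networks on arbitrary graphs. Take $L=q=1$, $w_{ij}(h)=W_{ij}h$ and $\sigma_i=\max(x_i(1),x_i(2))$. Suppose that $\Phi_i$ is nondecreasing in $h$ and that $\partial_u\Phi_i\ge\kappa$.

The coupling above is then monotone, so every martingale difference of $\sigma_i$ is a nonnegative multiple of the corresponding innovation $x_j(s)-\Phi_j(s)$. At $(s,j)=(1,j)$, the multiple is at least $\kappa$ for $\sigma_j$, and has mean at least $\kappa^2W_{ij}$ for $\sigma_i$. Hence $\operatorname{Cov}(\sigma_i,\sigma_j)\ge\kappa^4W_{ij}/2$, and $\sum_{i\ne j}R_{ij}^2\ge c\Lambda$.

For instance, take in-degrees and out-degrees $d$, weights $1/d$, and slopes $\partial_u\Phi_i$ bounded by a constant less than $1$. Under (H1), Lemma 7.1 and Theorem 6.1 give $1-f_I^*=O(1/d)$ for every $n$.

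We now show that the cubic constraint cannot be removed. For $0<p<1/2$, put

$$\tau(p)=\frac{2p(1-p)}{1-2p}\log\frac{1-p}p .$$

With $z=1-2p$, we have $\tau=(1-z^2)\operatorname{artanh}(z)/z<1$. Moreover $\tau(p)\to0$ as $p\to0$. The variance bound of [8], divided by the variance for independent neurons, is $1/(1-\tau(p))$. The mixture in the next proof is the two-phase mechanism described in [7, 8, 9].

**Theorem 7.1.** *Fix $0<p<1/2$ and $0<s<1$, and put $\beta=s^2/(1-s^2)$. Consider the network*

$$\Phi_i(t)=(1-s)p+\frac s{n-1}\sum_{j\ne i}x_j(t-1),$$

*and record $\sigma_i=x_i(1)$ for all $i$. Then (H1), (H2) and (A) hold with constants independent of $n$. As $n\to\infty$,*

$$f_I^*=1-O(1/n),\qquad \limsup_{n\to\infty}f_I\le\frac{\tau(p)\,\beta}{\beta-\log(1+\beta)} .$$

*For each $p$, the last bound is less than $1$ when $s$ is close enough to $1$. For each $s$, it tends to $0$ as $p\to0$.*

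*Proof.* Take $L=q=1$ and $w_{ij}(h)=h/(n-1)$ for $j\ne i$. Then (H1) holds with $\kappa=(1-s)p$, the synaptic matrix has norm $1$, and $\|M_1\|_{\rm op}=s$. Lemma 7.1 gives (A). Also $\varepsilon^2=2/(n-1)$ and $\Lambda\le4$.

By symmetry and stationarity, $\mathbb E\sigma_i=p$. For $i\ne k$, we have $\operatorname{Cov}(\sigma_i,\sigma_k)=s^2\operatorname{Cov}(u_i,u_k)$. The common correlation coefficient $r$ therefore satisfies

$$r=s^2\Big(r+\frac{(n-2)(1-r)}{(n-1)^2}\Big),$$

so $nr\to\beta$. It follows that

$$\det R=(1+(n-1)r)(1-r)^{n-1}\longrightarrow(1+\beta)e^{-\beta}.$$

By Theorem 6.1, $D_1\to\frac12(\beta-\log(1+\beta))>0$ and $D_*=O(1/n)$. This proves the first claim.

For the second, choose $\varrho\in(0,1)$ so that $\varrho(1-2p)^2/(1-\varrho)=rp(1-p)$. Let $P'$ be the law of $n$ conditionally independent Bernoulli variables with a common random parameter. The parameter equals $1-p$ with probability $\varrho$, and otherwise equals $p'=p-\varrho(1-2p)/(1-\varrho)$, which lies in $(0,1)$ for large $n$.

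This parameter has mean $p$ and variance $rp(1-p)$. So $P'$ has the same first two moments as $P$, and $S(P')\le S(P_2)$. By convexity of the divergence,

$$D_1-D_2=S(P_1)-S(P_2)\le D(P'\|P_1)\le n\varrho\,d_p(1-2p)+n\,d_p(p'-p).$$

Here $d_p(1-2p)=(1-2p)\log\frac{1-p}p$, $d_p(p'-p)=O(n^{-2})$, and $n\varrho\to\beta p(1-p)/(1-2p)^2$. The right side therefore tends to $\tau(p)\beta/2$. Dividing by $D_1$ completes the proof. $\square$

For example, take $p=0.01$ and $s^2=1/2$. For large $n$, the second order model captures less than $31\%$ of the multi-information, while the fraction captured after adding the constraint (3.1) tends to $100\%$.

## 8. Discussions

### 8.1. Network size

For a homogeneous network with probability increment $\delta$, the expansion in [6, Equation (6.35)] gives $1-f_I$ a leading term of order $n\delta^2$. In Theorem 7.1, the coefficient in the regression of one neuron on all the others is $\delta=r/(1+(n-2)r)\sim s^2/n$. That leading term is then $O(1/n)$, although $f_I$ can stay near zero.

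Thus approximate linearity and small increments do not ensure the success of the second order model in a large network. The order $n\delta^2\asymp\varepsilon^2$ predicted in [6] is a valid bound once the cubic constraint is added.

### 8.2. Bin size

The bin size affects $T$ through the factors $1-2p_i$. If all $p_i=1/2$, then $T=0$ and $P_*=P_2$, so Theorem 6.1 applies to the second order model itself. The bound in Theorem 7.1, in contrast, is smallest for small $p$. Both facts agree with the observation in [6] that intermediate bin sizes work best.

### 8.3. Sharpness and scope

The order $\varepsilon^2\Lambda$ cannot be improved for $D_*$ or in Theorem 5.1. To see this, let neurons $1$ and $2$ fire independently with probability $1/2$. Give neuron $3$ the input $u=\delta\sum_{j=1}^2(2x_j(t-1)-1)$ and the firing probability $1/2+u^2/2-\delta^2$, where $0<\delta\le1/2$. Record $x_1(1)$, $x_2(1)$ and $x_3(2)$, and take any number of independent copies of this circuit. The hypotheses hold with absolute constants.

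All $p_i$ equal $1/2$ and all pairwise correlations vanish, so $P_*=P_1$. In each copy $a_3-b_3=\pm\delta^2$. Each copy therefore contributes $\delta^4$ to $\sum_i\|a_i-b_i\|^2$, at least $2\delta^4$ to $D_*$, and $8\delta^4$ to $\varepsilon^2\Lambda$. Since $f_I^*=0$ here, the example also shows that (6.3) needs some lower bound on the correlations.

Our results have three main restrictions. The constants depend on $\kappa$ and $L$, so absolute refractoriness and the continuous-time Hodgkin–Huxley equations are not covered. The estimates are informative only for small $\varepsilon$, which excludes balanced networks whose recurrent input fluctuates at order one. Finally, $\Lambda$ refers to the whole network, so (6.3) is weak when the recorded group carries only a very small share of the correlations.

## 9. Conclusion

For noisy spiking networks with finite memory, smooth input dependence and weak synapses of bounded matrix norm, we have proved that asynchrony in the sense of (A) implies the linearity condition in mean square, uniformly in the network size. Firing rates and pairwise correlations then determine the firing pattern distribution to within divergence $O(\varepsilon^2\Lambda)$, through the explicit formula (3.2). Maximizing entropy under those constraints alone can fail badly, but one further cubic constraint restores the same accuracy. The reduction from $2^n$ to $O(n^2)$ parameters therefore holds throughout this class, and three is the least order of MaxEnt model that always achieves it.
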